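# Curie temperature of the additive binary Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random sequence can be cooled by raising the probabilities of its long words to the power $1/T$. We ask how far an unbiased additive binary Markov chain, possibly of infinite order, must be cooled before it orders. For every memory function with $\lambda=\sum_r|F(r)|<1$, we prove that the stationary equilibrium state is unique when $|1/T-1|\le(1-\lambda)^3/100$. We then take $F=\lambda f$, where $f$ is a non-increasing probability distribution and the limit $A=\lim r^2f(r)\in[0,\infty]$ exists. The Curie temperature $T_c$ is the supremum of the $T\le1$ at which stationary phases coexist. We prove that $T_c>0$ exactly when $A>0$, and that $T_c\to\min(1,A)$ as $\lambda\to1$. For the power memory $f(r)\propto r^{-\alpha}$, this limit is $1$ for $1<\alpha<2$, $6/\pi^2$ for $\alpha=2$, and $0$ for $\alpha>2$.

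## I. Introduction

In statistical physics, a temperature is high or low only in comparison with some scale. For a magnet, the natural scale is the Curie temperature. The ratio of the two temperatures does not depend on the unit of energy, and it tells how far the system is from a phase transition.

Usatenko, Melnyk, Pritula, and Yampol'skii [1] assigned an information temperature to binary Markov chains. They did so by matching a chain with an Ising chain, and also by differentiating its entropy with respect to an auxiliary pair energy. The notion was later used to define a heat capacity [2], and it was extended to additive chains through a reduction to step-wise memory [3]. In these works the unit of temperature is an interaction energy that has to be chosen. Here we ask whether a chain has a Curie temperature of its own, and how far above it the chain lies.

A simple example shows what cooling should mean. Take the one-step chain of spins $s_i=\pm1$ with conditional probability $(1+2\mu s_is_{i-1})/2$. The probability of a word is proportional to $\exp(\sum_is_is_{i-1}/\tau)$, where $\tau=1/\operatorname{artanh}2\mu$ is the information temperature of Ref. [1]. Raising this probability to the power $1/T$ gives the Ising chain at temperature $T\tau$. The same operation makes sense for any chain and needs no unit of energy. The original chain corresponds to $T=1$. The operation differs from cooling each conditional probability separately, as in Ref. [4]; see Ref. [5] for this distinction.

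We apply it to the unbiased additive chains [6],

$$P(s_i\,|\,s_{i-1},s_{i-2},\dots)=\frac{1+s_im_i}{2},\qquad m_i=\sum_{r\ge1}F(r)s_{i-r}.\tag{1}$$

Let $T_c$ be the supremum of those $T\in(0,1]$ at which the cooled chain has more than one stationary equilibrium state, with $T_c=0$ if there are none. Then $1/T_c$ is the temperature of the chain in units of its own Curie temperature.

**Theorem.** *Let $f$ be a non-increasing probability distribution on $\{1,2,\dots\}$ such that $A=\lim_{r\to\infty}r^2f(r)\in[0,\infty]$ exists. Let $F=\lambda f$ with $0<\lambda<1$. Then:*

*(a) $1/T_c\ge1+(1-\lambda)^3/100$;*

*(b) $T_c>0$ if and only if $A>0$;*

*(c) $\lim_{\lambda\to1}T_c=\min(1,A)$.*

For the power memory considered in Ref. [1], taken without a cutoff, $f(r)=r^{-\alpha}/\zeta(\alpha)$, and we obtain

$$\lim_{\lambda\to1}T_c=\begin{cases}1,&1<\alpha<2,\\ 6/\pi^2,&\alpha=2,\\ 0,&\alpha>2.\end{cases}\tag{2}$$

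So such a chain always lies strictly above its Curie point. Yet for $\alpha<2$ any fixed cooling, however slight, orders it once $\lambda$ is close enough to $1$.

The closest earlier results concern ferromagnetic Ising chains with pair couplings. Dyson [7] and Fröhlich and Spencer [8] proved order at low temperature for $\alpha<2$ and $\alpha=2$, respectively. Ruelle [9] and Berbee [10] gave general criteria that exclude it, and the latter already covers the case $A=0$ of (b). Thouless [11] predicted a jump of the magnetization at $\alpha=2$. It was proved conditionally by Simon and Sokal [12] and in full by Aizenman, Chayes, Chayes, and Newman [13]. Together with the work of Imbrie and Newman [14], this determines the limiting critical temperature when the nearest-neighbor coupling tends to infinity, which is the closest analogue of (c). Newer proofs of order appear in Refs. [15, 16], and Ref. [17] characterizes all summable ferromagnetic pair couplings that order.

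The energy of chain (1) is, up to a constant, the sum of the terms $-s_i\operatorname{artanh}m_i-\frac12\ln(1-m_i^2)$. These contain interactions of arbitrarily many spins, with both signs, so the random-cluster comparisons of Refs. [13–15, 17] are not at hand. Moreover, (c) requires order at temperatures arbitrarily close to one at which the system is disordered. Our proofs use no correlation inequalities. They rely instead on the normalization of the conditional probability (1).

The paper is arranged as follows. Section II collects the definitions. Section III treats temperatures near $T=1$. Section IV constructs the ordered phase, and Section V finds when it is destroyed and completes the proof. Section VI sums up. Three auxiliary arguments are given in the Appendices.

## II. General definitions

### 1. Energy of an additive chain

Let $F$ be real, with $\lambda=\sum_r|F(r)|<1$. We put $\delta=1-\lambda$, $\beta=1/T$, and

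$$e_i(s)=\ln\frac{1+\lambda}{1+s_im_i}\ge0.$$

Fix $s_j=+1$ for $j\le0$. The normalized $\beta$-th power of the probability of a word is

$$\mu_n(s_1,\dots,s_n)=Z_n^{-1}\exp\Big(-\beta\sum_{i=1}^ne_i(s)\Big).$$

### 2. Equilibrium states

For a stationary law $\nu$, let $h(\nu)$ be its entropy per symbol and $M(\nu)=\langle s_0\rangle_\nu$ its magnetization. We use the following standard facts [18, Chaps. 8 and 9]. The entropy $h$ is affine and upper semicontinuous. Since $e_0$ is continuous,

$$\mathcal P(\beta):=\lim_{n\to\infty}\frac1n\ln Z_n=\max_\nu\big[h(\nu)-\beta\langle e_0\rangle_\nu\big].\tag{3}$$

The maximizers are called *equilibrium states*. They form a compact convex set whose extreme points are ergodic. The same holds in an external field.

Thus non-uniqueness implies that there are two distinct ergodic equilibrium states. By the symmetry $s\to-s$, an equilibrium state with $M\ne0$ implies non-uniqueness. At $\beta=1$ the equilibrium states are exactly the stationary laws obeying Eq. (1) [19].

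### 3. Persistent memory

Outside Section III we assume the hypotheses of the Theorem. We write $\bar f(k)=\sum_{r\ge k}f(r)$. Then

$$e_i=\psi(d_i),\qquad d_i=\sum_{j<i}F(i-j)\,\mathbf 1[s_i\ne s_j],\qquad\psi(d)=-\ln\Big(1-\frac{2d}{1+\lambda}\Big).\tag{4}$$

On $[0,\lambda]$ the function $\psi$ is convex, with $\psi(0)=0$ and $1\le\psi'\le2/\delta$. In particular, it is superadditive. A constant sequence has zero energy, so $\mathcal P\ge0$.

## III. Weakly cooled chains

**Proposition 1.** *For every real memory function with $\lambda<1$, the equilibrium state is unique if $|\beta-1|\le\delta^3/100$.*

We generate $\mu_n$ symbol by symbol and show that the total influence of the past stays below one.

### A. Conditional probabilities

Define

$$V_k(s_1,\dots,s_k)=\ln\sum_{s_{k+1},\dots,s_n}\ \prod_{i=k+1}^n(1+s_im_i)^\beta,\qquad V_n=0.$$

Write $V_k=U_k+s_kw_k$, where $U_k$ and $w_k$ depend only on $s_1,\dots,s_{k-1}$. Then

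$$V_{k-1}=U_k+\Psi(m_k,w_k),\qquad\Psi(m,w)=\ln\big[(1+m)^\beta e^w+(1-m)^\beta e^{-w}\big].\tag{5}$$

Under $\mu_n$, the mean of $s_k$ given the past is $u_k=\Psi_w(m_k,w_k)$.

Put $v=w+(\beta-1)\operatorname{artanh}m$ and $Q=\cosh v+m\sinh v\ge e^{-|v|}$. Differentiation gives $|\Psi_w|\le1$, $0\le\Psi_{ww}\le1$, and

$$\Psi_m=\frac{\beta\sinh v}{Q},\qquad\Psi_{mw}=\frac\beta{Q^2},\qquad\Psi_{mm}=\frac\beta{Q^2}\Big[\frac{\beta-1}{1-m^2}-\sinh^2v\Big].$$

In the rectangle $|m|\le\lambda$, $|w|\le\delta/10$, both $|\operatorname{artanh}m|$ and $1/(1-m^2)$ are at most $1/\delta$. Hence $|v|\le(\delta/10)(1+\delta/10)$. With $b=e^{\delta/2}$, we find in this rectangle

$$|\Psi_m|\le\frac{b\delta}{10},\qquad0<\Psi_{mw}\le b,\qquad|\Psi_{mm}|\le\frac{\delta^2}8,\qquad\lambda b\le1-\frac\delta2.\tag{6}$$

### B. Memory of the cooled chain

Let $\nabla_j$ be half the difference between the values at $s_j=+1$ and $s_j=-1$, and let $\|\cdot\|$ be the maximum norm. Extend $U_k,w_k,m_k$ affinely in each spin to $[-1,1]$. Then $\nabla_jV_{k-1}$ and $\nabla_i\nabla_jV_{k-1}$ are averages of the corresponding derivatives of $U_k+\Psi(m_k,w_k)$. For either derivative $\partial$, the expression $\partial U_k+\Psi_w\,\partial w_k$ is a convex combination of the values of $\partial V_k$ at $s_k=\pm1$.

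If $\|w_k\|\le\delta/10$, it follows that for $j<k$

$$\|\nabla_jV_{k-1}\|\le\|\nabla_jV_k\|+|F(k-j)|\,b\delta/10.$$

Since $w_j=\nabla_jV_j$ and $\lambda b\le1$, backward induction gives $\|w_j\|\le\delta/10$ for all $j$. So Eq. (6) applies throughout.

Put $y_{kj}=\|\nabla_jw_k\|$ and $F_r=|F(r)|$. For $i<j<k$, the mixed derivative gives

$$\|\nabla_i\nabla_jV_{k-1}\|\le\|\nabla_i\nabla_jV_k\|+\frac{\delta^2}8F_{k-i}F_{k-j}+bF_{k-i}y_{kj}+bF_{k-j}y_{ki}+y_{ki}y_{kj}.\tag{7}$$

Consider the following monotone map of nonnegative sequences:

$$(\mathcal TY)_r=\sum_{t\ge1}\Big[\frac{\delta^2}8F_{t+r}F_t+bF_{t+r}Y_t+bF_tY_{t+r}+Y_{t+r}Y_t\Big],\qquad r\ge1.$$

If $\sum_rY_r\le\delta/4$, then

$$\sum_r(\mathcal TY)_r\le\frac{\delta^2}{16}+\Big(1-\frac\delta2\Big)\frac\delta4+\frac{\delta^2}{32}\le\frac\delta4.$$

The iterates of the zero sequence therefore increase to a fixed point $Y$ with $\sum_rY_r\le\delta/4$. Sum Eq. (7) over $k>j$ and use $y_{ji}=\|\nabla_i\nabla_jV_j\|$. Backward induction in $j$ yields $y_{ji}\le Y_{j-i}$. Consequently,

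$$\|\nabla_ju_k\|\le c_{k-j},\qquad c_r=bF_r+Y_r,\qquad\sum_rc_r\le1-\frac\delta4.\tag{8}$$

### C. Uniqueness

We finish with Marton's coupling argument [20]. Let $\nu$ be an equilibrium state and $\nu_n$ its law on $[1,n]$. By Eq. (3), the relative entropy $D(\nu_n\|\mu_n)$ is $o(n)$.

Generate $s\sim\nu_n$ and $s'\sim\mu_n$ together, coupling the conditional laws optimally at each step. Let $u_k^\nu$ be the conditional mean of $s_k$ under $\nu_n$. By Eq. (8),

$$\Pr(s_k\ne s_k')\le\tfrac12\big\langle|u^\nu_k-u_k|\big\rangle_\nu+\sum_{j<k}c_{k-j}\Pr(s_j\ne s_j').$$

Summing over $k$ and using Pinsker's inequality and the chain rule, we get

$$\frac\delta4\sum_{k=1}^n\Pr(s_k\ne s_k')\le\sqrt{nD(\nu_n\|\mu_n)/2}=o(n).$$

So the $\nu$-probability of any word is the limit of its mean frequency under $\mu_n$. This determines $\nu$. ∎

## IV. Ordered phase

**Proposition 2.** *Let $A>0$. An equilibrium state with $M\ge1-\delta/8$ exists in each of the following cases:*

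*(i) $\lambda$ is fixed and $T$ is sufficiently small;*

*(ii) $T\le T_0<\min(1,A)$, and $\lambda$ is sufficiently close to $1$, depending only on $f$ and $T_0$.*

For a word of length $n$, let $E=\sum_{i=1}^n\psi(d_i)$, where we now keep only the terms $j\ge1$ in Eq. (4). This changes the energy by at most $(2/\delta)\sum_{i\le n}\bar f(i)=o(n)$.

We split each word into a coarse pattern and a sparse set of defects, and show that the patterns contribute nothing to $\mathcal P$. The elimination of close domain walls goes back to Refs. [21, 8]. Allowing the density of defects to grow slowly with the scale is a device used in Ref. [15].

### A. Removal of small domains

Fix $\gamma,\rho\in(0,1)$ and put $\eta=\gamma\delta/16$. Define

$$\varphi(x)=\max\{0,\ \eta x-(\eta x)^\rho\},\qquad\theta(x)=(2-2^\rho)(\eta x)^\rho\,\mathbf 1[\eta x\ge1].$$

Both functions are non-decreasing and at most $\eta x$. The function $\varphi$ is convex and superadditive, and $\varphi(2x)-2\varphi(x)\ge\theta(x)$. By convexity,

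$$\varphi(\ell+\ell')\ge\varphi(\ell)+\varphi(\ell')+\theta(\min\{\ell,\ell'\}).\tag{9}$$

A *domain* is a maximal run of equal spins. Suppose that two domains of the same sign have lengths $\ell,\ell'$, and that the number $t$ of opposite spins between them satisfies $t\le\theta(\min\{\ell,\ell'\})$. Then we reverse these $t$ spins. Starting from a word $s$, we repeat this step as long as possible, choosing the pair by any fixed rule. The number of domains decreases, so the process ends in a word $\sigma=\sigma(s)$. A word to which no step applies is called *reduced*. Sites with $s_i\ne\sigma_i$ are called *defects*.

**Lemma 1.** *Every domain $I$ of $\sigma$ contains at most $\varphi(|I|)$ defects. Every initial or final segment $J$ of $I$ contains at most $2\eta|J|$ defects.*

*Proof.* Both statements hold for the starting word, and we show that a step preserves them. The new domain consists of the two chosen domains, the $t$ reversed sites, and the intermediate domains of the same sign. The first statement follows from Eq. (9) and superadditivity.

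For an initial segment $J$ inside the first chosen domain, there is nothing to prove. A longer one contains that domain, with at most $\eta\ell$ defects, and at most $t\le\eta\ell$ reversed sites. The rest of $J$ consists of whole old domains and possibly an initial segment of one. So $J$ has at most $2\eta\ell+2\eta(|J|-\ell)$ defects. Final segments are treated in the same way. ∎

### B. Energy

Put $s'_i=\sigma_is_i$. This word equals $-1$ exactly at the defects, so it has at most $\eta n$ negative spins.

**Lemma 2.** $E(s)\ge E(s')+(1-\gamma)E(\sigma)$.

*Proof.* Let $x_i=\sum_{1\le j<i}F(i-j)\mathbf 1[\sigma_i\ne\sigma_j]\mathbf 1[s'_i\ne s'_j]$. Then

$$d_i(s)=[d_i(\sigma)-x_i]+[d_i(s')-x_i],$$

and both brackets are nonnegative. Superadditivity and $\psi'\le2/\delta$ give

$$E(s)\ge E(\sigma)+E(s')-\frac4\delta\sum_ix_i.$$

Let $j$ lie outside a domain $I$ of $\sigma$. The function $i\mapsto F(|i-j|)$ is monotone on $I$. It is therefore a nonnegative combination of indicators of initial segments, or of final segments. By Lemma 1, the defects carry at most the fraction $2\eta$ of its sum over $I$. Each pair counted in $\sum_ix_i$ contains a defect, so

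$$\sum_ix_i\le2\eta\sum_j\ \sum_{i:\,\sigma_i\ne\sigma_j}F(|i-j|)=4\eta\sum_id_i(\sigma)\le4\eta E(\sigma).$$

Since $16\eta/\delta=\gamma$, the lemma follows. ∎

The pair $(\sigma,s')$ determines $s$. Hence

$$\sum_se^{-\beta E(s)}\le S_nZ_n^+,\qquad S_n=\sum_{\sigma\ \text{reduced}}e^{-\beta(1-\gamma)E(\sigma)},\tag{10}$$

where $Z_n^+$ is the sum of $e^{-\beta E}$ over the words with at most $\eta n$ negative spins.

Next we bound the long-range energy of a reduced word $\sigma$ with domain lengths $\ell_1,\dots,\ell_q$. For an integer $R\ge1$, call a domain *$R$-long* if $\theta(\ell_j)\ge R$. Its length is then at least $R/\eta\ge2R$. Let $q_R$ be the number of such domains, and let $N_R$ be the number of unequal pairs of spins at distance at most $R$.

Take two successive $R$-long domains. Consider the segment made of the last $R$ sites of the first one, the first $R$ sites of the second one, and all sites between them. It contains at least $R$ spins of each sign. This is clear if the two domains have opposite signs, and otherwise it holds because $\sigma$ is reduced. These segments are disjoint, so Appendix A gives

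$$N_R\ge(q_R-1)\,R(R+1)/2.\tag{11}$$

For $B>0$ and an integer $R_0\ge1$, introduce the kernel

$$G(r)=\sum_{R\ge\max(r,R_0)}\frac{2B}{R(R+1)(R+2)}.$$

It equals $B/[r(r+1)]$ for $r\ge R_0$ and is constant for $r\le R_0$. Its total mass is $g=2B/(R_0+1)$. Define $d_i^G$ as $d_i$ with $G$ in place of $F$, and put $E^G=\sum_id^G_i$. By Eq. (11),

$$E^G(\sigma)\ge B\sum_{R=R_0}^n\frac{q_R-1}{R+2}\ge B\sum_{j=1}^q\ln^+\frac{\theta(\ell_j)}{R_0+2}-B\ln(n+2),$$

where $\ln^+x=\ln\max(1,x)$. For $\kappa>0$ this reads

$$e^{-\kappa E^G(\sigma)}\le(n+2)^{\kappa B}\prod_{j=1}^q\omega(\ell_j),\qquad\omega(\ell)=\max\Big\{1,\frac{\theta(\ell)}{R_0+2}\Big\}^{-\kappa B}.\tag{12}$$

If $\rho\kappa B>1$, then $\omega$ is a non-increasing integrable function of $\eta\ell$. Therefore

$$\sum_{\ell\ge1}\omega(\ell)\le C/\eta,\tag{13}$$

where $C$ depends only on $\rho$, $\kappa B$, and $R_0$.

### C. Sum over the reduced words

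We show that $S_n\le e^{o(n)}$ in both cases of Proposition 2.

*Case (i).* Take $\gamma=\rho=1/2$ and $R_0=1$. Since $A>0$, we can choose $B$ so small that $G\le F$. Put $\kappa=3/B$. We have both $E\ge E^G$ and $E\ge(q-1)F(1)$. For $\beta>2\kappa$, Eqs. (12) and (13) give

$$S_n\le2(n+2)^3\sum_{q\ge1}e^{-(\beta/2-\kappa)(q-1)F(1)}(C/\eta)^q.$$

The series converges for large $\beta$.

*Case (ii).* Choose $\gamma$ so that $\beta':=(1-\gamma)/T_0>\max(1,1/A)$. Then choose $\kappa<\beta'$, $B<A$, and $\rho<1$ with $\rho\kappa B>1$. Since $f$ is non-increasing, $G\le F$ for all large $R_0$ and all $\lambda$ close to $1$.

We now restore the past $\sigma_j=+1$, $j\le0$, in $d_i$ and $d_i^G$. This increases $E$ by $o(n)$ and does not decrease $E^G$. By Eq. (12),

$$S_n\le e^{o(n)}\sum_\sigma\ \prod_{i=1}^ne^{-\beta'\psi(d_i)+\kappa d_i^G}\ \prod_{j=1}^q\omega(\ell_j),\tag{14}$$

where the sum now runs over all words. Every factor in the two products is at most $1$.

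Given the spins before site $i$, let $K_i$ be the $i$-th exponential factor when $\sigma_i=\sigma_{i-1}$, and let $W_i$ be the factor when $\sigma_i=-\sigma_{i-1}$. Let $y=2d_i/(1+\lambda)$, evaluated in the first case. Then $d_i\le y\le1-f(1)$, and Eq. (4) gives

$$K_i\le(1-y)^{\beta'}e^{\kappa\min(y,g)},\qquad W_i\le(\delta+y)^{\beta'}e^{\kappa g}.$$

We claim that there is $c>0$, depending only on $\beta'$, $\kappa$, and $f(1)$, such that for all sufficiently small $g$ and $\delta$

$$W_i\le(1-c)(1-K_i)+C_1\delta^{\beta'},\qquad C_1=2^{\beta'}e^\kappa.\tag{15}$$

Indeed, for $g\le1$ we have $W_i\le C_1(y^{\beta'}+\delta^{\beta'})$ and $1-K_i\ge1-e^{-(\beta'-\kappa)y}$. Since $\beta'>1$, Eq. (15) holds with any $c\le1/2$ when $y$ is below some $y_0>0$. On the interval $y_0\le y\le1-f(1)$, we have $y^{\beta'}+(1-y)^{\beta'}\le1-2c$ for some $c\in(0,1/2]$. There $K_i+W_i\le1-c$ for small $g$ and $\delta$, which again implies Eq. (15).

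Fix $R_0$ large enough for Eq. (15) and for $G\le F$. Suppose that a domain starts at site $i$, that the word is given up to and including this site, and that another domain follows. We sum over the length $\ell$ of the domain. By Eqs. (13) and (15), and by telescoping,

$$\sum_{\ell\ge1}K_{i+1}\cdots K_{i+\ell-1}W_{i+\ell}\,\omega(\ell)\le1-c+\frac{16\,CC_1}{\gamma}\,\delta^{\beta'-1}.$$

The right side is at most $1$ for small $\delta$. Now sum in Eq. (14) over $\ell_{q-1},\dots,\ell_1$ in this order, and then over $q\le n$ and $\sigma_1$. The result is $S_n\le2n\,e^{o(n)}$.

### D. Magnetization

By Eq. (10), we have $n^{-1}\ln Z_n^+\to\mathcal P(\beta)$ in both cases. Add the term $\mathcal H\sum_is_i$ with $\mathcal H>0$ to the exponent in $\mu_n$, and let $\nu_{\mathcal H}$ be a corresponding equilibrium state. Restricting the partition sum to the words counted in $Z_n^+$, and using Eq. (3), we obtain

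$$\mathcal P(\beta)+(1-2\eta)\mathcal H\le\mathcal P(\beta,\mathcal H)\le\mathcal P(\beta)+\mathcal HM(\nu_{\mathcal H}).$$

So $M(\nu_{\mathcal H})\ge1-2\eta\ge1-\delta/8$. By upper semicontinuity of $h$, any limit point of $\nu_{\mathcal H}$ as $\mathcal H\to0$ is an equilibrium state at zero field. This proves Proposition 2. ∎

## V. Destruction of the order

### A. Condition for coexistence

The response of the energy to a small shift of $m_0$ is measured by

$$\Gamma(\nu)=\Big\langle\frac{s_0}{1+s_0m_0}\Big\rangle_\nu.$$

The next statement adapts the argument of Thouless [11, 12] to the many-spin energy (4).

**Proposition 3.** *Let $A<\infty$ and $\beta>0$. If $\nu_1\ne\nu_2$ are ergodic equilibrium states, with $M_a=M(\nu_a)$ and $\Gamma_a=\Gamma(\nu_a)$, then*

$$\beta\lambda A\,(M_1-M_2)(\Gamma_1-\Gamma_2)\ge2.\tag{16}$$

*Proof.* Take independent sequences $X\sim\nu_1$ and $Y\sim\nu_2$. Independently of them and of each other, choose cuts $t_j$ uniformly in $\{2jL+1,\dots,2jL+L\}$, $j\in\mathbb Z$. On $(t_j,t_{j+1}]$, let $s$ equal $X$ for even $j$ and $Y$ for odd $j$. These segments have lengths between $L$ and $3L$, and each source supplies half of the sites on average.

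The law of $s$ has period $4L$. Averaging it over shifts gives a stationary law with the same entropy and mean energy per symbol. We compare these with the values for $(\nu_1+\nu_2)/2$ as $L\to\infty$.

*Entropy.* The entropy of a stationary sequence on any finite set of sites is at least $h$ times the size of the set. So, given the cuts, $s$ has entropy per symbol at least $[h(\nu_1)+h(\nu_2)]/2$. The cuts are independent, and each has entropy $\ln L$. By Appendix B, each has conditional entropy $o(\ln L)$ given the nearby symbols of $s$. Hence the gain of entropy per period is at least $(2-o(1))\ln L$.

*Energy.* Let $i=t_j+k$ lie in a segment copied from $X$, and put $\Delta=m_i(s)-m_i(X)$. Then $|\Delta|\le2\bar f(k)=O(1/k)$, and

$$e_i(s)-e_i(X)=-\frac{X_i\,\Delta}{1+X_im_i(X)}+O(k^{-2}).\tag{17}$$

The sites with $k>L$ contribute $O(1)$ in total. For $k\le L$,

$$\Delta=\sum_{r\ge k}F(r)(Y_{i-r}-X_{i-r})+O(1/L).$$

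Put $\xi_r=Y_{i-r}-X_{i-r}-M_2+M_1$. By the ergodic theorem, for every $\varepsilon>0$ a sum of $l$ consecutive $\xi_r$ has mean absolute value at most $\varepsilon l+C_\varepsilon$. Summation by parts then gives

$$\Big\langle\Big|\sum_{r\ge k}F(r)\xi_r\Big|\Big\rangle\le\varepsilon\bar f(k)+C_\varepsilon f(k).$$

Since $\varepsilon$ is arbitrary, the left side is $o(1/k)$. Also $\bar f(k)=(A+o(1))/k$. The mean of Eq. (17) is therefore

$$\lambda A\,\Gamma_1(M_1-M_2)/k+o(1/k)+O(1/L).$$

Sum over $k$ and add the symmetric contribution of a segment copied from $Y$. The excess energy per period is $[\lambda A(M_1-M_2)(\Gamma_1-\Gamma_2)+o(1)]\ln L$.

By Eq. (3), the gain of entropy cannot exceed $\beta$ times the excess energy. This is Eq. (16). ∎

### B. Response at strong memory

The obvious bound on $|\Gamma|$ is $1/\delta$. The constant in (c) comes from a much better one.

**Lemma 3.** *Let $A>0$. As $\lambda\to1$, we have $|\Gamma(\nu)|\le1/2+o(1)$, uniformly in $\beta\ge1$ and in the equilibrium states $\nu$.*

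*Proof.* Let $p=(1-|m_0|)/2\in[\delta/2,1/2]$ be the probability that Eq. (1) gives to the less likely symbol, with ties broken arbitrarily. Let $\hat p$ be the conditional probability of the same symbol under $\nu$, given the whole past. Put

$$p_\beta=\frac{p^\beta}{p^\beta+(1-p)^\beta}\le p,\qquad z=\frac\delta{1+\lambda},$$

and let $D(\cdot\|\cdot)$ denote the binary relative entropy. Since $h(\nu)$ is the mean binary entropy of $\hat p$,

$$\mathcal P(\beta)=\big\langle\ln[p^\beta+(1-p)^\beta]-D(\hat p\|p_\beta)\big\rangle-\beta\ln\frac{1+\lambda}2.$$

The first logarithm is largest at $p=\delta/2$. Hence $\langle D(\hat p\|p_\beta)\rangle\le z^\beta-\mathcal P(\beta)$. Appendix C shows that the right side is $o(\delta)$ uniformly in $\beta\ge1$.

Also, since $e_0\ge0$, $\beta\ge1$, and $\mathcal P\ge0$,

$$\langle D(\hat p\|p)\rangle=\langle e_0\rangle-h(\nu)+\ln(1+z)\le\delta.$$

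By Pinsker's inequality, $\langle|\hat p-p|\rangle\le\sqrt{\delta/2}$. Conditioning on the past in the definition of $\Gamma$ gives

$$2|\Gamma|\le\Big\langle\frac{|\hat p-p|}{p(1-p)}\Big\rangle\le\Big\langle\frac{|\hat p-p|}p\Big\rangle+\sqrt{2\delta}.$$

If $\hat p\le2p$, then $|\hat p-p|/p\le1$. If $\hat p>2p$, then

$$D(\hat p\|p_\beta)\ge\hat p\ln(\hat p/p_\beta)-\hat p+p_\beta\ge\hat p\,(\ln2-\tfrac12)\ge\hat p/6,$$

so that $|\hat p-p|/p\le12D(\hat p\|p_\beta)/\delta$. Thus $2|\Gamma|\le1+o(1)$. ∎

### C. Temperature

We can now prove the Theorem. Part (a) follows from Proposition 1.

If $A=0$, then Eq. (16) cannot hold, so $T_c=0$ for every $\lambda$. If $A>0$, then $T_c>0$ by Proposition 2(i). This proves (b), and also (c) for $A=0$.

For $A>0$, Proposition 2(ii) gives $\liminf_{\lambda\to1}T_c\ge\min(1,A)$. By definition, $T_c\le1$. If $A<\infty$ and the equilibrium state is not unique at some $\beta\ge1$, then Eq. (16) and Lemma 3 give $2\le2\beta A(1+o(1))$, uniformly in $\beta$. Hence $\limsup_{\lambda\to1}T_c\le A$, and (c) follows. ∎

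## VI. Conclusion and discussion

**What is done.** We have compared the temperature of an unbiased additive chain with its own Curie temperature.

i. For every memory function with $\lambda<1$, the equilibrium state is unique in an explicit interval of temperatures around $T=1$.

ii. For non-increasing persistent memory with $r^2f(r)\to A$, cooling produces order exactly when $A>0$.

iii. In the same class, $T_c\to\min(1,A)$ as $\lambda\to1$. For power memory this gives Eq. (2).

**Discussion.** The two entries of the minimum have different origins. For $T<1$, the powers of the two conditional probabilities sum to less than one, which suppresses the birth of new domains. For $T<A$, the logarithmic attraction of distant domain walls exceeds the entropy of their positions. At strong memory, order appears when both conditions hold.

Several questions remain open. For $1<\alpha<2$, we have shown that $1-T_c$ tends to zero and is at least $(1-\lambda)^3/101$, but we have not found its true order. We have not proved that the ordered temperatures form an interval at fixed $\lambda$, and we have not excluded order under strong heating when $A>0$. It would also be of interest to find $T_c$ for memory functions that change sign, and for larger alphabets.

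## Appendix A: Number of unequal pairs

We prove the discrete isoperimetric inequality used in Eq. (11): *a word with at least $R$ spins of each sign has at least $R(R+1)/2$ unequal pairs at distance at most $R$.*

Delete a site $x$ and close the gap. The only pairs that newly come within distance $R$ are $(x-k,\,x+R+1-k)$ with $1\le k\le R$. If such a pair is unequal, then one of its members formed an unequal pair with $x$, and that pair disappears. Different $k$ give different lost pairs. So a deletion never increases the count.

We may therefore assume that there are exactly $R$ spins of each sign. There are then $R^2$ unequal pairs, and only $R(R-1)/2$ pairs of sites are farther apart than $R$. The claim follows.

## Appendix B: Location of a cut

Since $\nu_1\ne\nu_2$, there is a function $\chi_i$ of the spins at sites $i,\dots,i+l-1$, with $|\chi_i|\le1$, whose mean is positive under $\nu_1$ and negative under $\nu_2$. Let $L\ge l$. Suppose that $X$ lies to the left of the cut $t_j$; otherwise replace $\chi$ by $-\chi$. Let $\hat t$ be the first maximizer of $\sum_{2jL<i\le t}\chi_i(s)$ over $2jL<t\le2jL+L$.

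In this range, $\chi_i(s)=\chi_i(Y)$ for $i>t_j$, and $\chi_i(s)=\chi_i(X)$ for all but at most $l$ of the sites $i\le t_j$. So $|\hat t-t_j|>K$ implies that, for some $k>K$,

$$\sum_{t_j-k<i\le t_j}\chi_i(X)\le2l\qquad\text{or}\qquad\sum_{t_j<i\le t_j+k}\chi_i(Y)\ge0.$$

By stationarity, the probability $\varepsilon_K$ that this happens for some $k>K$ does not depend on $L$. By the pointwise ergodic theorem, $\varepsilon_K\to0$. The conditional entropy of $t_j$ given $\hat t$ is at most $\ln2+\ln(2K+1)+\varepsilon_K\ln L$ for every $K$. It is therefore $o(\ln L)$.

## Appendix C: Partition sum at strong memory

Let $A>0$. We prove that $z^\beta-\mathcal P(\beta)\le o(\delta)$ as $\lambda\to1$, uniformly in $\beta\ge1$.

At $\lambda=1$, Eq. (1) is the urn model of Hammond and Sheffield [22]. Start it from $s_j=+1$ for $j<0$ and $s_0=-1$, and let $\Lambda$ be the set of negative spins. We first show that $\Lambda$ is almost surely finite; compare Ref. [23] on renewal family trees. The quantity

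$$\Xi_k=\sum_{j\in\Lambda,\ j\le k}\bar f(k+1-j)$$

has the increments $\mathbf 1[k+1\in\Lambda]-\sum_{j\in\Lambda,\,j\le k}f(k+1-j)$. It is thus a nonnegative martingale and has a finite limit. Whenever $k\in\Lambda$ and $k+1\notin\Lambda$, it drops by at least $f(1)$. So $\Lambda$ is either finite or contains a half-line. In the second case $\Xi_k\to\sum_rrf(r)=\infty$, which is impossible.

Fix $\varepsilon\in(0,1/5)$. Choose a finite family of values of $\Lambda$, each of positive probability $P(\Lambda)$, with total probability above $1-\varepsilon$. Let them all lie in $[0,L)$. For $\lambda<1$, let $E_\lambda(\Lambda)=\sum_{i\in\mathbb Z}e_i$ be the energy of the sequence that is negative exactly on $\Lambda$.

Site $0$ contributes the factor $z$ to $e^{-E_\lambda(\Lambda)}$. Each later factor tends to the corresponding conditional probability at $\lambda=1$, and $d_i\le Lf(i-L)$ for $i>L$. By dominated convergence, $e^{-E_\lambda(\Lambda)}/z\to P(\Lambda)$. Hence there is $\beta_1>1$ such that, for $1\le\beta\le\beta_1$ and $\lambda$ close to $1$,

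$$\Omega:=\sum_\Lambda e^{-\beta(E_\lambda(\Lambda)+\varepsilon)}\ge(1-3\varepsilon)z^\beta,\tag{C1}$$

where the sum is over the chosen family.

Now place translates of these sets with starting points at least $L'>L$ apart. Put $a=\bar f(L+1)>0$, and take $L'$ so large that $2L\bar f(L'-L)\le\varepsilon a$. We claim that the total energy is at most the sum of $E_\lambda(\Lambda)+\varepsilon$ over the placed sets.

At a site $i$, compare $d_i$ with its value when only the last set starting at or before $i$ is present. If $s_i=-1$, the earlier sets only decrease $d_i$. If $s_i=+1$, they increase it from at most $\lambda(1-a)$ to at most $\lambda(1-a/2)$, and $\psi'\le2/a$ in this range. The increases caused by one set sum to at most $L\bar f(L'-L)$. This proves the claim.

Divide the line into blocks of length $L''+L'$, with a fixed $L''\ge L'/\varepsilon$. In each block put at most one set, starting in one of the first $L''$ sites. Different choices give different words. By Eq. (C1), for $\lambda$ close to $1$,

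$$\mathcal P(\beta)\ge\frac{\ln(1+L''\Omega)}{L''+L'}\ge(1-5\varepsilon)z^\beta.$$

So $z^\beta-\mathcal P(\beta)\le5\varepsilon\delta$ for $1\le\beta\le\beta_1$. For $\beta>\beta_1$, we have $z^\beta-\mathcal P(\beta)\le\delta^{\beta_1}$. Since $\varepsilon$ is arbitrary, the estimate follows.

## References

[1] O. V. Usatenko, S. S. Melnyk, G. M. Pritula, and V. A. Yampol'skii, Phys. Rev. E **106**, 034127 (2022); arXiv:2205.15303.

[2] O. V. Usatenko and G. M. Pritula, arXiv:2307.12841.

[3] O. V. Usatenko, S. S. Melnyk, and G. M. Pritula, arXiv:2603.04412.

[4] F. Bavaud, *Relative entropy and statistics*, arXiv:0808.4111, Sec. 6.6.

[5] T. Kempton and S. Burrell, *Local normalization distortion and the thermodynamic formalism of decoding strategies for large language models*, preprint (2025).

[6] S. S. Melnyk, O. V. Usatenko, and V. A. Yampol'skii, Physica A **361**, 405 (2006).

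[7] F. J. Dyson, Commun. Math. Phys. **12**, 91 (1969).

[8] J. Fröhlich and T. Spencer, Commun. Math. Phys. **84**, 87 (1982).

[9] D. Ruelle, Commun. Math. Phys. **9**, 267 (1968).

[10] H. Berbee, Ann. Probab. **17**, 1416 (1989).

[11] D. J. Thouless, Phys. Rev. **187**, 732 (1969).

[12] B. Simon and A. D. Sokal, J. Stat. Phys. **25**, 679 (1981).

[13] M. Aizenman, J. T. Chayes, L. Chayes, and C. M. Newman, J. Stat. Phys. **50**, 1 (1988).

[14] J. Z. Imbrie and C. M. Newman, Commun. Math. Phys. **118**, 303 (1988).

[15] H. Duminil-Copin, C. Garban, and V. Tassion, *Long-range models in 1D revisited*, arXiv:2011.04642.

[16] L. Affonso, R. Bissacot, H. Corsini, and K. Welsch, arXiv:2412.07098.

[17] Q. Wang, Z. Li, K. Chen, and Z. Yao, *Onset of ferromagnetic order in Ising chains*, arXiv:2611.41391.

[18] P. Walters, *An Introduction to Ergodic Theory* (Springer, New York, 1982).

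[19] F. Ledrappier, Z. Wahrscheinlichkeitstheorie verw. Geb. **30**, 185 (1974).

[20] K. Marton, Ann. Probab. **24**, 857 (1996).

[21] P. W. Anderson, G. Yuval, and D. R. Hamann, Phys. Rev. B **1**, 4464 (1970).

[22] A. Hammond and S. Sheffield, *Power law Pólya's urn and fractional Brownian motion*, arXiv:0903.1284.

[23] F. Baccelli, M.-O. Haji-Mirsadeghi, and S. Khaniha, *Coupling from the past for the null recurrent Markov chain*, preprint (2022).
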